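# WEAK CONVERGENCE OF THE EMPIRICAL DISTRIBUTION OF $e^{itX}$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The empirical characteristic function records only the sample mean of $e^{itX}$. For every law on $\mathbf R$, we show that it satisfies the central limit theorem uniformly in $|t|\le\frac12$ iff the whole empirical distribution of $e^{itX}$ does so, uniformly in $t$ and over all arcs. It is also equivalent that the sets $\{x:\sin tx>0\}$ form a Donsker class. The reason is that the Vapnik–Červonenkis dimension of these sets, restricted to any subset of the line, is comparable to an additive dimension of that subset. We deduce this from the weak polynomial Freiman–Ruzsa theorem. We also obtain a contraction principle for random Fourier series which admits discontinuous functions, including those of bounded variation, and whose constant has the optimal order.

*Key words and phrases.* Empirical characteristic function, Donsker class, Vapnik–Červonenkis dimension, dissociated set, random Fourier series.

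---

Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$ with law $P$. Write $P_n$ for the empirical measure and $\nu_n:=n^{1/2}(P_n-P)$, so that $C_n(t):=\int e^{itx}\,d\nu_n(x)$ is the normalized empirical characteristic function. The parameter $t$ ranges over $[-\frac12,\frac12]$ unless another range is indicated, and $\|C_n\|_\infty:=\sup_t|C_n(t)|$. A class $\mathcal F$ of functions or sets is a *Donsker class* for $P$ if $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. The letter $K$ denotes positive absolute constants, not always the same.

Let $\mathbf T$ be the unit circle. An *arc* is any connected subset of $\mathbf T$. Besides $\mathcal G:=\{x\mapsto e^{itx}:|t|\le\frac12\}$ we consider the classes of sets

$$\mathcal A:=\big\{\{x:e^{itx}\in I\}:|t|\le\tfrac12,\ I\text{ an arc}\big\},\qquad \mathcal S:=\big\{\{x:\sin tx>0\}:|t|\le\tfrac12\big\}\subset\mathcal A,$$

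and, for $f:\mathbf T\to[-1,1]$, the class $\mathcal G_f:=\{x\mapsto f(e^{itx}):|t|\le\frac12\}$. Two definitions are needed.

DEFINITION. For a probability measure $Q$ on $\mathbf R$, let $N(\varepsilon,\mathcal G,Q)$ be the least number of closed balls of radius $\varepsilon$ in $L^2(Q)$ which cover $\mathcal G$. Put

$$H(Q):=1+\int_0^1(\log N(\varepsilon,\mathcal G,Q))^{1/2}\,d\varepsilon.$$

DEFINITION. For $f:\mathbf T\to[-1,1]$, let $m_f(\varepsilon)$ be the least size of a partition of $\mathbf T$ into arcs on each of which the oscillation of $f$ is at most $\varepsilon$. Say that $f$ satisfies condition (B) if

$$\int_0^1(\log m_f(\varepsilon))^{1/2}\,d\varepsilon<\infty. \tag{B}$$

If $f$ has finite $p$-variation for some $p<\infty$, then $m_f(\varepsilon)=O(\varepsilon^{-p})$ and (B) holds. No continuity is required.

By a theorem of Marcus [10], the following conditions on $P$ are equivalent:

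(i) $C_n$ converges weakly in $C([-\frac12,\frac12])$ to a Gaussian process;

(ii) $H(P)<\infty$.

Yukich [17] studied laws with a density $p$ such that $p(x)+p(-x)$ is eventually decreasing. For these he showed that (i) is equivalent to a bracketing condition. He also showed it equivalent to $\int_0^1(\log M(\varepsilon))^{1/2}d\varepsilon<\infty$, where $M(\varepsilon):=\inf\{M\ge1:P(|X|\ge M)\le\varepsilon^2\}$. He compared his result with the Borisov–Dudley–Durst theorem [3, Theorem 6.3.1], which concerns the class of all subsets of a countable set.

This comparison suggests looking at the class of *sets* determined by $\mathcal G$, namely $\mathcal A$. Does a uniform central limit theorem for the mean of $e^{itX}$ force one for its entire distribution? We have not found this question in the literature.

For Yukich's laws the answer is not hard to obtain, because $\mathcal A$ has Vapnik–Červonenkis (VC) dimension $O(\log 2M)$ on $[-M,M]$. For a general law there are several obstacles. On the whole line, $\mathcal S$ is the standard example of a one-parameter class of infinite VC dimension [16]. The Fourier series of the indicator of an arc need not converge absolutely. Finally, a narrow bracket for $e^{itx}$ says nothing about $1_I(e^{itx})$ when $e^{itx}$ is near an endpoint of $I$. Nevertheless the answer is always yes.

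THEOREM 1. *Let $P$ be any probability measure on $\mathbf R$. Let $f:\mathbf T\to[-1,1]$ satisfy* (B) *and not be constant almost everywhere. Then each of the following is equivalent to* (i):

(iii) *$\mathcal A$ is a Donsker class for $P$;*

(iv) *$\mathcal G_f$ is a Donsker class for $P$.*

*In particular* (i) *holds iff $\mathcal S$ is a Donsker class for $P$. Moreover, whether or not* (i) *holds, for every $n$*

$$\tfrac12E\|C_n\|_\infty\le E\sup_{A\in\mathcal A}|\nu_n(A)|\le K\big(1+E\|C_n\|_\infty\big). \tag{1}$$

Inequality (1) resembles the Erdős–Turán inequality. It bounds the largest discrepancy of the dilated samples $tX_1,\dots,tX_n$ modulo $2\pi$, but it involves no higher harmonics and no logarithmic factor.

We next identify what replaces $\log M(\varepsilon)$ for a general law. A finite set of integers is *dissociated* if its subsets have distinct sums. For $B\subset\mathbf Z$, the *additive dimension* $\dim B$ is the supremum of the sizes of its dissociated subsets. Let $k(x)$ be the integer nearest to $x/2\pi$, with ties rounded up, and set

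$$D(\varepsilon):=\min\{\dim B:\ B\subset\mathbf Z,\ P(k(X)\notin B)\le\varepsilon^2\}.$$

Write $\operatorname{vc}(\mathcal C,S)$ for the supremum of the sizes of the finite subsets of $S$ shattered by $\mathcal C$.

THEOREM 2. (a) *For every $S\subset\mathbf R$,*

$$K^{-1}\dim k(S)-1\le\operatorname{vc}(\mathcal S,S)\le\operatorname{vc}(\mathcal A,S)\le K(1+\dim k(S)).$$

(b) *For every $P$, the conditions of Theorem 1 hold iff $\int_0^1D(\varepsilon)^{1/2}\,d\varepsilon<\infty$.*

Since $D(\varepsilon)\le K\log 2M(\varepsilon)$, part (b) contains the sufficiency of Yukich's tail condition. At the other extreme, let $P$ have masses $p_j$ at the points $2\pi4^j$. Then $\mathcal A$ induces all subsets of the support, $D(\varepsilon)$ counts atoms, and (b) reduces to the Borisov–Dudley–Durst criterion $\sum p_j^{1/2}<\infty$.

The closest earlier result to (a) is Pisier's characterization of Sidon sets [12]; see also Hare and Ramsey [7]. It produces large dissociated subsets from shattering *with a fixed margin*. The new point in (a) is the upper bound, which needs no margin. If $q=\dim k(S)$, the usual argument with a Bohr set of radius about $1/q$ gives only $O(q\log q)$, and that is not enough for Theorem 1.

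Our last theorem is the inequality behind (1). Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs. For finite real sequences $(a_j)$ and $(x_j)$ put

$$R(a,x):=E\sup_t\Big|\sum_j\sigma_ja_je^{itx_j}\Big|.$$

THEOREM 3. *Let $m:(0,1]\to[1,\infty)$ be nonincreasing, and let $J(m):=\int_0^1(\log 2m(\varepsilon))^{1/2}d\varepsilon$. For all finite real sequences $(a_j)$, $(x_j)$ and all $f_j:\mathbf T\to[-1,1]$ with $m_{f_j}\le m$,*

$$E\sup_{t,\ z\in\mathbf T}\Big|\sum_j\sigma_ja_jf_j(ze^{itx_j})\Big|\le KJ(m)\,R(a,x). \tag{2}$$

*For every $m$, the best constant in* (2) *is at least $K^{-1}J(m)$. In particular no finite constant exists when $J(m)=\infty$.*

For Lipschitz $f_j$, an inequality of this kind follows from Talagrand's contraction principle [9, Theorem 4.12], which holds for arbitrary index sets. For general index sets it has no analogue that allows jumps. Theorem 3 extends the Marcus–Pisier criterion [11] to random sawtooth and square wave series, among others.

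COROLLARY. *Let $f$ be as in Theorem 1 and let $a_1,a_2,\dots$ be real. Then $\sum_j\sigma_ja_jf(e^{iju})$ converges uniformly in $u\in\mathbf R$ almost surely iff $\sum_j\sigma_ja_je^{iju}$ does.*

All of these results depend on one estimate. Call the pairs $(x_1,I_1),\dots,(x_v,I_v)$, with $x_j$ real and $I_j$ an arc, *shattered* if the vector $\big(1_{I_j}(ze^{itx_j})\big)_{j\le v}$ takes all $2^v$ values as $(t,z)$ ranges over $[-\frac12,\frac12]\times\mathbf T$. The $x_j$ need not be distinct. Write $\|u\|$ for the distance from $u\in\mathbf R$ to $\mathbf Z$, and $e(u):=e^{2\pi iu}$.

LEMMA. *There is an absolute constant $\delta\in(0,1)$ such that, whenever $(x_1,I_1),\dots,(x_v,I_v)$ are shattered,*

$$\int_{-1/2}^{1/2}\exp\Big(-\sum_{j=1}^v\|tk(x_j)\|^2\Big)\,dt\le3e^{-\delta v}. \tag{3}$$

We first deduce the theorems and then prove the Lemma. Two substantial results are quoted. The first is the lower bound of Marcus and Pisier ([11, Chapter I]; see also [9, Chapter 13]):

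$$H\Big(\sum_ja_j^2\delta_{x_j}\Big)\le KR(a,x)\qquad\text{whenever }\sum_ja_j^2=1. \tag{4}$$

Here $\delta_x$ is the point mass at $x$. If some $x_j$ coincide, perturb them and pass to the limit. The second result is stated in the proof of the Lemma.

We also use the following standard facts. Fact (F3) is in [9, §4.2], and the others are in [15, Chapters 2.2–2.6 and 2.10].

(F1) If $\mathcal F$ is bounded by 1, then $E\sup_{g\in\mathcal F}|n^{-1/2}\sum_{j\le n}\sigma_jg(X_j)|$ lies between $\frac12E\sup_{\mathcal F}|\nu_n|$ and $2E\sup_{\mathcal F}|\nu_n|+1$. These quantities are bounded in $n$ if $\mathcal F$ is Donsker.

(F2) Let $\mathcal C$ have VC dimension at most $w$, where $w\ge1$. For any probability measure and $0<\eta\le1$, it has an $\eta$-net, for the measure of the symmetric difference, with at most $(2/\eta)^{Kw}$ members.

(F3) Multiplying the terms of a sum $\sum\sigma_jy_j$ in a complex Banach space by scalars of modulus at most 1 increases its expected norm by a factor of at most 2.

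(F4) Expected suprema of sums with random signs obey Dudley's entropy bound. A bounded, suitably measurable class with finite uniform entropy integral is Donsker. Finite unions and sums of bounded Donsker classes are Donsker.

Our classes are parametrized in a jointly Borel way by standard Borel spaces, so the measurability requirements are met.

CONSEQUENCES OF THE LEMMA. For $S\subset\mathbf R$, let $w(S)$ be the supremum of those $v$ for which there are $v$ shattered pairs with all $x_j\in S$. Thus $w(S)$ is the VC dimension of the class of sets

$$Z_{t,z}:=\{(x,I):\ x\in S,\ I\text{ an arc},\ ze^{itx}\in I\},$$

and $w(S)\ge1$ if $S$ is nonempty. We bound $w(S)$ in two ways. The first is

$$w(S)\le K(1+\dim k(S)). \tag{5}$$

Suppose $q:=\dim k(S)<\infty$. Take $v$ shattered pairs with $x_j\in S$ and put $k_j:=k(x_j)$. We count the subset sums of $k_1,\dots,k_v$; compare [1].

For each value of $\sum_{j\in F}k_j$, select the set $F\subset\{1,\dots,v\}$ which attains it and has the least weight $\sum_{j\in F}2^j$. Any set $G$ of $q+1$ indices has distinct subsets $F_1,F_2$ with equal sums, say with $F_1$ the heavier. No selected $F$ satisfies $F\cap G=F_1$, since $(F\setminus G)\cup F_2$ would be lighter and have the same sum. So the selected sets shatter no $q+1$ indices. By Sauer's lemma the number of subset sums is at most

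$$\sum_{h\le q}\binom vh\le(2/\delta)^q(1+\delta/2)^v\le(2/\delta)^qe^{\delta v/2}.$$

Parseval's identity and the Cauchy–Schwarz inequality now give

$$\int_{-1/2}^{1/2}\prod_j\cos^2(\pi tk_j)\,dt=\int_{-1/2}^{1/2}\Big|\prod_j\frac{1+e(tk_j)}2\Big|^2dt\ge(\delta/2)^qe^{-\delta v/2}.$$

Since $\cos^2\pi u\le1-4\|u\|^2\le e^{-\|u\|^2}$, comparison with (3) proves (5).

The second bound uses entropy. For every probability measure $Q$ and $0<\varepsilon\le1$, there is a set $B\subset\mathbf Z$ with

$$Q\{x:k(x)\notin B\}\le K\varepsilon^2,\qquad w(k^{-1}(B))\le K\log\big(2N(\varepsilon,\mathcal G,Q)/\varepsilon\big). \tag{6}$$

Put $N:=N(\varepsilon,\mathcal G,Q)$. Cover $[-\frac12,\frac12]$ by the parameter sets of the $N$ balls, and also by at most $2/\varepsilon$ intervals of length at most $\varepsilon$. Some intersection of a set of each kind has Lebesgue measure at least $\varepsilon/2N$. Translate this intersection so that it contains 0, and call the result $T$.

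For $t\in T$ we have $|t|\le\varepsilon$ and $\int|e^{itx}-1|^2dQ\le4\varepsilon^2$. Since

$$\|tk(x)\|\le\tfrac14|e^{itx}-1|+\tfrac12|t|,$$

it follows that $\int\|tk(x)\|^2dQ\le\varepsilon^2$ on $T$.

Let $B$ consist of the integers $b$ for which the mean of $\|tb\|^2$ over $T$ is at most $\delta/2$. This is a large spectrum of $T$, as in Chang's lemma [2]. Markov's inequality gives the first half of (6). If all $k(x_j)$ lie in $B$, then by periodicity and Jensen's inequality the integral in (3) is at least $(\varepsilon/2N)e^{-\delta v/2}$. This gives the second half.

Let $B_l$ be the set in (6) for $\varepsilon=2^{-l}$, $l\ge1$, and put $S_l:=k^{-1}(B_l\setminus\bigcup_{h<l}B_h)$. These are disjoint Borel sets with $w(S_l)<\infty$ and $Q(S_l)\le K4^{-l}$. Hence

$$Q\Big(\bigcup_lS_l\Big)=1,\qquad\sum_l\big(Q(S_l)\,w(S_l)\big)^{1/2}\le KH(Q). \tag{7}$$

PROOF OF THEOREM 3. Suppose first that all $x_j$ lie in a set $S$ with $w(S)<\infty$, and that $\sum a_j^2=1$. We claim that for $0<\varepsilon\le1$ the set of vectors $(f_j(ze^{itx_j}))_j$ has a $3\varepsilon$-net, for the distance $(\sum a_j^2|y_j-y_j'|^2)^{1/2}$, of size at most

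$$\big(2m(\varepsilon)/\varepsilon\big)^{Kw(S)}. \tag{8}$$

For each $j$, partition $\mathbf T$ into $m_j\le m(\varepsilon)$ arcs $I_{jh}$ on which $f_j$ oscillates by at most $\varepsilon$. Define a probability measure on pairs by

$$\mu:=\sum_j\frac{a_j^2}{m_j}\sum_{h=1}^{m_j}\delta_{(x_j,I_{jh})}.$$

Suppose $\mu(Z_{t,z}\triangle Z_{t',z'})\le\varepsilon^2/m(\varepsilon)$. An index $j$ for which $ze^{itx_j}$ and $z'e^{it'x_j}$ lie in different arcs $I_{jh}$ contributes at least $a_j^2/m(\varepsilon)$ to this measure. The sum of $a_j^2$ over such indices is therefore at most $\varepsilon^2$, and

$$\sum_ja_j^2\big|f_j(ze^{itx_j})-f_j(z'e^{it'x_j})\big|^2\le\varepsilon^2+4\varepsilon^2.$$

Thus (F2) proves the claim. By Dudley's bound and homogeneity, for any coefficients and any $x_j\in S$,

$$E\sup_{t,z}\Big|\sum_j\sigma_ja_jf_j(ze^{itx_j})\Big|\le KJ(m)\Big(w(S)\sum_ja_j^2\Big)^{1/2}. \tag{9}$$

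For arbitrary $x_j$, normalize so that $\sum a_j^2=1$ and take the sets in (7) for $Q=\sum a_j^2\delta_{x_j}$. Apply (9) to the terms with $x_j\in S_l$ and sum over $l$. The left side of (2) is at most $KJ(m)H(Q)$, and (2) follows from (4).

Now suppose that (2) holds with a constant $\kappa$ in place of $KJ(m)$. A single term with $f_1=1$ shows that $\kappa\ge1$. Put $d_{-1}:=0$ and $d_l:=\lfloor\log_2m(2^{-l})\rfloor$ for $l\ge0$. Let $\xi_0,\xi_1,\dots$ be independent random functions, where $\xi_l$ takes independent symmetric values $\pm1$ on the $2^{d_l}$ half-open dyadic arcs of equal length. Set

$$f:=\sum_{l=0}^L2^{-l-2}\xi_l.$$

On each arc of the $l$th partition, $f$ oscillates by at most $2^{-l-1}$. For $2^{-l-1}<\varepsilon\le2^{-l}$ we therefore have $m_f(\varepsilon)\le2^{d_l}\le m(\varepsilon)$.

Take independent copies $f_1,\dots,f_n$ of $f$, with $x_j=2\pi$ and $a_j=n^{-1/2}$. Then $R(a,x)\le1$. Averaging over the $f_j$ and using the finite-dimensional central limit theorem, we get

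$$\kappa\ge E\max_{z\in\mathbf T}\sum_{l=0}^L2^{-l-2}g_l(z),$$

where the $g_l$ are defined like the $\xi_l$ but with standard normal values.

Choose nested arcs greedily, at stage $l$ maximizing $g_l$ among the $2^{d_l-d_{l-1}}$ available subarcs. Letting $L\to\infty$ gives $\sum_l2^{-l}(d_l-d_{l-1})^{1/2}\le K\kappa$. Since $d_l^{1/2}\le\sum_{h\le l}(d_h-d_{h-1})^{1/2}$, we conclude that

$$J(m)\le\sum_{l\ge1}2^{-l}(d_l+2)^{1/2}\le K\kappa.\qquad\text{Q.E.D.}$$

PROOF OF THEOREM 1. We begin with a converse to (2). Since $f$ is real and not constant almost everywhere, it has a Fourier coefficient $\hat f(h)\ne0$ with $h\ge1$. We show that

$$R(a,x)\le\frac K{|\hat f(h)|}\,E\sup_t\Big|\sum_j\sigma_ja_jf(e^{itx_j})\Big|+K\Big(\sum_{|x_j|<16\pi}a_j^2\Big)^{1/2}. \tag{10}$$

The terms with $|x_j|<16\pi$ are handled by the inequality $\sup_t|g(t)|\le|g(0)|+\int_{-1/2}^{1/2}|g'|$ and orthogonality of the signs. By (F3) we may now assume that all $|x_j|\ge16\pi$.

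Choose an integer multiple $\ell_j\in[\frac18,\frac14]$ of $2\pi/|x_j|$, and put $b_j(u):=\ell_j^{-1}1_{[0,\ell_j]}(u)e^{-ihux_j}$. Then $|b_j|\le8$ and

$$\hat f(h)e^{ihtx_j}=\int_0^{1/4}b_j(u)f(e^{i(t+u)x_j})\,du.$$

If $|t|\le\frac14$, then $|t+u|\le\frac12$. Applying (F3) for each fixed $u$, we obtain

$$|\hat f(h)|\,E\sup_{|t|\le1/4}\Big|\sum_j\sigma_ja_je^{ihtx_j}\Big|\le4E\sup_{|t|\le1/2}\Big|\sum_j\sigma_ja_jf(e^{itx_j})\Big|.$$

On the left, $ht$ covers $[-\frac14,\frac14]$. Two translates of this interval cover $[-\frac12,\frac12]$, and translation multiplies each term by a scalar of modulus 1. Another use of (F3) proves (10).

*(ii) implies (iv).* Take the sets $S_l$ of (7) for $Q=P$. We use only that they are disjoint Borel sets whose union carries $P$, that $w(S_l)<\infty$, and that

$$\sum_l\big(P(S_l)\,w(S_l)\big)^{1/2}<\infty. \tag{11}$$

The argument by partitioning the sample space follows van der Vaart [14]. Let

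$$\mathcal F_f:=\{x\mapsto f(ze^{itx}):|t|\le\tfrac12,\ z\in\mathbf T\}\supset\mathcal G_f.$$

By (8) and (B), each class $\{g1_{S_l}:g\in\mathcal F_f\}$ has a finite uniform entropy integral and hence is Donsker. By (F1), and (9) applied conditionally on the sample,

$$E\sup_{g\in\mathcal F_f}|\nu_n(g1_{S_l})|\le KJ(m_f)\,E\big(w(S_l)P_n(S_l)\big)^{1/2}\le KJ(m_f)\big(w(S_l)P(S_l)\big)^{1/2}.$$

In view of (11), the asymptotically tight processes $g\mapsto\sum_{l\le L}\nu_n(g1_{S_l})$ approximate $\nu_n$ as $L\to\infty$, in expected supremum norm and uniformly in $n$. So $\nu_n$ is asymptotically tight on $\mathcal F_f$. Its finite-dimensional distributions converge, and $\mathcal F_f$ is Donsker.

*(ii) implies (iii).* Define sawtooth functions by $s_+(e(u)):=u$ for $0\le u<1$ and $s_-(e(u)):=u$ for $0<u\le1$. Both satisfy $m_{s_\pm}(\varepsilon)\le2/\varepsilon$. Every arc $I$ is the one-to-one image under $e$ of an interval with endpoints $a\le b\le a+1$, and

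$$1_I(e(u))=(b-a)+s_\pm(e(u-b))-s_\pm(e(u-a)). \tag{12}$$

The two subscripts are chosen according to which endpoints belong to the interval. Thus the indicator of each member of $\mathcal A$ is a constant plus a difference of two members of $\mathcal F_{s_+}\cup\mathcal F_{s_-}$. By the preceding step and (F4), $\mathcal A$ is Donsker.

*(iv) implies (ii).* Apply (4) and (10) with $x_j=X_j$ and $a_j=n^{-1/2}$. Together with (F1), they give $\sup_nEH(P_n)<\infty$.

Fix a maximal subset of $\mathcal G$ whose mutual $L^2(P)$ distances exceed $2\varepsilon$. It is finite because $\mathcal G$ is compact in $L^2(P)$. By the law of large numbers, its mutual $L^2(P_n)$ distances eventually exceed $2\varepsilon$ as well. Hence

$$N(2\varepsilon,\mathcal G,P)\le\liminf_nN(\varepsilon,\mathcal G,P_n)\quad\text{almost surely},$$

and Fatou's lemma gives $H(P)<\infty$.

*(iii) implies (ii).* The subclass $\mathcal S$ is $\mathcal G_f$ for the indicator $f$ of the open upper half circle, so the last step applies.

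It remains to prove (1). We have

$$|C_n(t)|=\sup_\theta\int\cos(tx-\theta)\,d\nu_n(x),\qquad\cos u=-1+\int_{-1}^11_{\{\cos u>y\}}\,dy.$$

Therefore $\|C_n\|_\infty\le2\sup_{\mathcal A}|\nu_n|$. In the other direction, use (12), (F1), inequality (2) conditionally on the sample, and (F1) again:

$$E\sup_{\mathcal A}|\nu_n|\le KE\sup_t\Big|n^{-1/2}\sum_{j\le n}\sigma_je^{itX_j}\Big|\le K\big(1+E\|C_n\|_\infty\big).\qquad\text{Q.E.D.}$$

PROOF OF COROLLARY. A series with random signs in a Banach space converges almost surely iff it converges in mean [8, Chapter 2]. Apply (2) and (10), with $x_j=2\pi j$, to the blocks $n\le j\le n'$. For $n\ge8$ the last term in (10) vanishes, so one series is Cauchy in mean iff the other is. Q.E.D.

PROOF OF THEOREM 2. (a) Suppose $\mathcal A$ shatters $x_1,\dots,x_v\in S$. By (12) and (9),

$$v/2\le E\sup_{A\in\mathcal A}\Big|\sum_j\sigma_j1_A(x_j)\Big|\le K(v\,w(S))^{1/2}.$$

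Hence $\operatorname{vc}(\mathcal A,S)\le Kw(S)$, and (5) gives the upper bound.

For the lower bound, take $x_1,\dots,x_q\in S$ such that the integers $k_j:=k(x_j)$ are distinct and form a dissociated set. In particular they are nonzero. Write $x_j=2\pi(k_j+r_j)$ with $|r_j|\le\frac12$.

The Riesz product $\prod_j(1+\sigma_j\cos2\pi k_jt)$ is a probability density on $[-\frac12,\frac12]$. Integrate $\sum\sigma_j\cos tx_j$ against it and average over the signs. With all $a_j=1$, this gives

$$R(a,x)\ge\sum_j\int_{-1/2}^{1/2}\cos(2\pi k_jt)\cos(tx_j)\,dt=\frac12\sum_j\Big(\frac{\sin\pi r_j}{\pi r_j}+\frac{\sin\pi r_j}{\pi(2k_j+r_j)}\Big)\ge\frac{2q}{3\pi}.$$

Now use (10) for the indicator of the open upper half circle. By (F2) and Dudley's bound, its right side is at most $K\big(q(1+\operatorname{vc}(\mathcal S,S))\big)^{1/2}$. Thus $q\le K(1+\operatorname{vc}(\mathcal S,S))$.

(b) The proof of (a) shows that $\dim B\le K(1+w(k^{-1}(B)))$. So (6) gives

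$$D(K\varepsilon)\le K\log\big(2N(\varepsilon,\mathcal G,P)/\varepsilon\big),$$

and (ii) implies that $\int_0^1D(\varepsilon)^{1/2}d\varepsilon<\infty$.

Conversely, suppose this integral is finite. Choose $B_l$ attaining $D(2^{-l})$ and put $S_l:=k^{-1}(B_l\setminus\bigcup_{h<l}B_h)$. Then $P(S_l)\le4^{1-l}$, the union of the $S_l$ carries $P$, and (5) yields (11). As in the proof of Theorem 1, (iii) follows. Q.E.D.

PROOF OF LEMMA. We use the weak polynomial Freiman–Ruzsa theorem over $\mathbf Z$. It is due to Gowers, Green, Manners and Tao [5, Theorem 1.3], through a reduction of Green, Manners and Tao [6]:

*There is an absolute constant $K_0$ such that every finite nonempty $A\subset\mathbf Z^v$ with $|A+A|\le\kappa|A|$ has a subset of at least $\kappa^{-K_0}|A|$ points whose affine span has dimension at most $K_0\log\kappa$.*

By a linear change of variables, the same holds in any lattice. The lifting to a lattice and the covering argument below are devices of Ruzsa; see [13]. We also use the bound

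$$\sum_{0\le h\le d}2^h\binom nh\le(2en/d)^d,\qquad0<d\le n. \tag{13}$$

To see it, bound the sum by $\eta^{-d}(1+2\eta)^n$ with $\eta=d/2n$.

Put $\beta:=\delta\log(1/\delta)$ and $\alpha:=(17K_0+3)\beta$. Fix $\delta<1/16$ so small that

$$\alpha\le1\qquad\text{and}\qquad(24e^2/\alpha)^\alpha<2. \tag{14}$$

Note that $\delta\le\beta$. If $\delta v<1$ then (3) is trivial, so assume $\delta v\ge1$.

Write $x_j=2\pi(k_j+r_j)$ with $k_j=k(x_j)$, and let $\mathbf k:=(k_j)$ and $\mathbf r:=(r_j)$. Consider the open set

$$U:=\Big\{t\in\mathbf R/\mathbf Z:\sum_j\|tk_j\|^2<\delta v\Big\}.$$

Outside $U$ the integrand in (3) is at most $e^{-\delta v}$. It therefore suffices to show that $U$ has measure at most $e^{-\delta v}$. Suppose it does not. We shall show that fewer than $2^v$ patterns occur.

*Step 1: a set with small doubling.* As $U$ is open, there is a positive integer $L\ge\max_j|k_j|$ such that at least $e^{-\delta v}L$ of the points $h/L$, $0\le h<L$, lie in $U$. Define

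$$\Lambda:=\mathbf Z^v+\mathbf Z\,\mathbf k/L,\qquad\Gamma:=\Lambda/\mathbf Z^v,\qquad A:=\Big\{y\in\Lambda\cap[-\tfrac12,\tfrac12)^v:\sum_jy_j^2<\delta v\Big\}.$$

The set $\Lambda\cap[-\frac12,\frac12)^v$ contains exactly one representative of each element of the finite group $\Gamma$. The map $h\mapsto h\mathbf k/L$ is a homomorphism from $\mathbf Z/L\mathbf Z$ onto $\Gamma$, so its fibers have equal size. Consequently $|A|\ge e^{-\delta v}|\Gamma|$.

Let $y\in A+A$. Then $y\in[-1,1)^v$ and $\sum y_j^2<4\delta v$. Write $y=y'+\zeta$ with $y'\in\Lambda\cap[-\frac12,\frac12)^v$ and $\zeta\in\{0,\pm1\}^v$. If $\zeta_j\ne0$ then $|y_j|\ge\frac12$, so $\zeta$ has at most $16\delta v$ nonzero coordinates. By (13) there are at most $(e/8\delta)^{16\delta v}\le e^{16\beta v}$ choices for $\zeta$. Thus

$$|A+A|\le e^{16\beta v}|\Gamma|\le e^{17\beta v}|A|.$$

*Step 2: covering by few flats.* The quoted theorem gives $A'\subset A$ with $|A'|\ge e^{-\alpha v}|\Gamma|$ such that $A'-A'$ spans a linear space $W_0$ of dimension at most $17K_0\beta v$.

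Choose a maximal set $Y\subset\Lambda$ for which the images in $\Gamma$ of the sets $y+A'$, $y\in Y$, are pairwise disjoint. Each image has $|A'|$ elements, so $|Y|\le e^{\alpha v}$. By maximality,

$$\Lambda=Y+(A'-A')+\mathbf Z^v. \tag{15}$$

Let $W$ be the span of $W_0$, $\mathbf k$, $\mathbf r$ and $\mathbf 1:=(1,\dots,1)$. Since $\beta v\ge1$, we have $\dim W\le\alpha v$.

Given $(t,z)$, write $z=e(\theta)$ with $|\theta|\le\frac12$, and $t=h/L+s$ with $h\in\mathbf Z$ and $|s|\le1/L$. Then $ze^{itx_j}$ is the image under $e$ of the $j$th coordinate of

$$h\mathbf k/L+s\mathbf k+t\mathbf r+\theta\mathbf 1.$$

Apply (15) to the first term. We obtain $y\in Y$ and $u\in W$ such that, for every $j$,

$$ze^{itx_j}=e(y_j+u_j),\qquad|u_j|\le1+1+\tfrac14+\tfrac12<3. \tag{16}$$

*Step 3: counting patterns.* Fix $y\in Y$. For each $j$, there are at most 12 numbers $\tau\in(-3,3)$ for which $e(y_j+\tau)$ is a boundary point of $I_j$. The value $1_{I_j}(e(y_j+u_j))$ is determined by the signs ($+$, $0$ or $-$) of the corresponding differences $u_j-\tau$. So the pattern arising from (16) is determined by $y$ and by the signs of at most $12v$ affine functions of $u\in W$.

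On a space of dimension $d$, any $n$ affine functions have at most $\sum_{h\le d}2^h\binom nh$ sign vectors. This is the usual bound for the faces of a hyperplane arrangement [4, Chapter 1]. It follows by induction, since a new hyperplane adds at most twice the number of faces induced on it.

Summing over $y\in Y$ and using (13) and (14), we find that the total number of patterns is at most

$$e^{\alpha v}(24e/\alpha)^{\alpha v}=(24e^2/\alpha)^{\alpha v}<2^v.$$

This contradicts the assumption that the pairs are shattered. Q.E.D.
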